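\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{On an Elementary Construction of Terminal Embeddings of Low-Dimensional Submanifolds of $\R^N$}
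\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\M\subset\R^N$ be a smooth compact manifold, possibly with boundary. Iwen and Roach proved that one map $f:\R^N\to\R^m$ can preserve every distance between a point of $\M$ and a point of $\R^N$ up to a factor $1\pm\epsilon$, where $m$ is $\epsilon^{-2}$ times an explicit function of dimension, volume, and reach. We give a short elementary proof of their theorem, with the same bound on $m$. A sampling argument and a single union bound replace the matrix deviation inequality, and the first-order condition at the minimum of a smooth function replaces the minimax theorem. The required covering estimate for $\M$ is proven in full. Beyond textbook material, the proof quotes only the tail bound for a chi-squared variable and two basic properties of reach.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) lemma \cite{JL} maps any $n$ points of $\R^N$ linearly into $\mathcal{O}(\epsilon^{-2}\log n)$ dimensions while nearly preserving their mutual distances. A {\bf terminal embedding} \cite{EFN} of a set $T\subset\R^N$ does more. It is a map $f:\R^N\to\R^m$ for which
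\begin{equation}\label{equ:terminal}
\left|\nm{f(\x)-f(\y)}^2-\nm{\x-\y}^2\right|\le\epsilon\nm{\x-\y}^2
\qquad\text{for all }\x\in T\text{ and }\y\in\R^N.
\end{equation}
For $n$-point sets, Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR} obtained $m=\mathcal{O}(\epsilon^{-4}\log n)$, and Narayanan and Nelson \cite{NN} improved this to $m=\mathcal{O}(\epsilon^{-2}\log n)$. Iwen and Roach \cite{IR} then treated infinite sets, with compact submanifolds as their main result. Their proof was shortened by Chiclana, Iwen, and Roach \cite{CIR}, whose version is the simplest earlier one known to us and is also the basis of \cite{BCHI}. Both versions rest on three substantial tools.
\begin{enumerate}
\item The Gaussian width of the unit secants of the manifold is bounded in \cite{IST} by means of G\"unther's volume comparison theorem and Dudley's inequality.
\item The matrix deviation inequality then controls a random matrix on the convex hull of these secants. Its proof in \cite{LMPV} uses Talagrand's majorizing measure theorem, as does the corresponding step for finite sets in \cite{NN}. (For Gaussian matrices, Gordon's comparison theorem is an alternative.)
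\item Von Neumann's minimax theorem, applied to a finite cover of the secants, extends the matrix to a terminal embedding.
\end{enumerate}
The proof in this paper uses none of these theorems. A recent construction for polygonal curves \cite{MRSS} also relies on a union bound and avoids the minimax theorem, but its dimension scales like $\epsilon^{-4}$. The point here is that $\epsilon^{-2}$ can be reached just as directly.

\subsection{Why a Union Bound Suffices}

The idea is easiest to see for a set $S$ of $n$ unit vectors and a normalized Gaussian matrix $\Phi$ with about $\epsilon^{-2}\log n$ rows. We want $\nm{\Phi\x}=\nm{\x}\pm\mathcal{O}(\epsilon)$ on all of $\conv(S)$. There are at most $n^k$ averages of $k$ elements of $S$. A union bound therefore shows that $\Phi$ preserves their inner products up to $\mathcal{O}(\epsilon\sqrt k)$ times the product of their norms, for every $k\le\epsilon^{-2}$. Each $\x\in\conv(S)$ is the expectation of a random such average with mean square norm at most $\nm{\x}^2+1/k$. Since inner products are bilinear, taking the expectation over two independent averages gives
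\[
\left|\nm{\Phi\x}^2-\nm{\x}^2\right|\lesssim\epsilon\sqrt k\left(\nm{\x}^2+1/k\right).
\]
For $k\approx\nm{\x}^{-2}$ the right side is $\mathcal{O}(\epsilon\nm{\x})$, which is what we need. Short vectors require more samples, but they also tolerate a larger relative error.

Sampling from a convex combination is Maurey's empirical method \cite{Pisier}. It was used to extend estimates for quadratic forms beyond sparse vectors by Rudelson and Zhou \cite{RZ} and by Oliveira, whose transfer principle \cite[Lemma 5.1]{Oliveira} is the closest precedent for this step. For infinite $S$ we will sample one random term of the usual dyadic chaining series. Randomizing a telescoping series in this way is a known device in unbiased Monte Carlo estimation \cite{McLeish,RG}.

\subsection{The Main Result and the Plan of Its Proof}

As in \cite{IR}, manifolds are smooth and nonempty, and the volume of a finite set of boundary points is its cardinality. We write $\omega_d$ for the volume of the unit ball of $\R^d$.

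\begin{Theorem}[{The Main Result, \cite[Theorem 1.1]{IR}}]\label{thm:main}
Suppose that $\M\subset\R^N$ is a compact submanifold of dimension $d\ge1$ with finite reach and possibly empty boundary $\partial\M$. Write $V_\M$ and $V_{\partial\M}$ for the two volumes, and $\tau$ for the least of the reaches of $\M$ and of the connected components of $\partial\M$. Put
\[
\alpha_\M:=\begin{cases}\dfrac{20V_\M}{\tau}+V_{\partial\M}&\text{if }d=1,\\[2ex]
\dfrac{V_\M}{\omega_d}\left(\dfrac{41}{\tau}\right)^d+\dfrac{V_{\partial\M}}{\omega_{d-1}}\left(\dfrac{81}{\tau}\right)^{d-1}&\text{if }d\ge2,\end{cases}
\qquad\quad \beta_\M:=\alpha_\M^2+3^d\alpha_\M .
\]
Then for every $\epsilon\in(0,1)$ some $f:\R^N\to\R^m\subset\mathbb{C}^m$ satisfies \eqref{equ:terminal} with $T=\M$ and
\[
m\le c\left(\ln\beta_\M+4d\right)/\epsilon^2,
\]
where $c$ is an absolute constant.
\end{Theorem}

Section~\ref{sec:prelim} states the facts that we quote and bounds the covering numbers of the unit secants of $\M$. Section~\ref{sec:extension} contains the new argument, which turns any such covering bound into a terminal embedding. Section~\ref{sec:main} combines the two.

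\section{Notation and Preliminaries}\label{sec:prelim}

We write $B(\x,r)$ for an open Euclidean ball, $\|\cdot\|$ for the operator norm, and $U(\x):=\x/\nm{\x}$. The {\bf unit secants} of $T\subset\R^N$ form the set
\[
S_T:=\{U(\y-\x)~|~\x,\y\in T,\ \x\ne\y\}=-S_T .
\]
A {\bf $\delta$-cover} of $T$ is a subset of $\R^N$, not necessarily of $T$, which has a point within distance $\delta$ of each point of $T$. The least size of such a cover is denoted by $\mathcal{N}(T,\delta)$. By the usual volume count, the unit ball of a $d$-dimensional subspace has a $\delta$-cover of size at most $(3/\delta)^d$ when $\delta\le1$.

\begin{Definition}[Convex Hull Distortion \cite{NN}]
A matrix $\Phi\in\R^{m\times N}$ provides $\gamma$-convex hull distortion for $S\subset\R^N$ if $\left|\nm{\Phi\x}-\nm{\x}\right|\le\gamma$ whenever $\x\in\conv(S)$.
\end{Definition}

\begin{Definition}[Reach \cite{Federer}]
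The reach of $T\subset\R^N$ is the supremum of those $t\ge0$ for which every point at distance less than $t$ from $T$ has exactly one nearest point in $T$.
\end{Definition}

\subsection{The Standard Facts Used Below}

Let $\Phi\in\R^{m\times N}$ have independent Gaussian entries of mean $0$ and variance $1/m$, and define the bilinear form
\[
Q(\ba,\bb):=\ip{\Phi\ba}{\Phi\bb}-\ip{\ba}{\bb}.
\]
For fixed $\ba$ and $t>0$, the chi-squared tail bound \cite[Section 2.1.3]{Wainwright} says that $|Q(\ba,\ba)|>t\nm{\ba}^2$ has probability at most $2e^{-m\min\{t,t^2\}/8}$. Applying it to $U(\ba)\pm U(\bb)$ and polarizing gives
\begin{equation}\label{equ:tail}
\mathbb{P}\big(|Q(\ba,\bb)|>t\nm{\ba}\nm{\bb}\big)\le4e^{-m\min\{t,t^2\}/8}
\qquad\text{for all fixed }\ba,\bb\in\R^N.
\end{equation}

Next let $\Z\subset\R^N$ be a compact submanifold, possibly with boundary, of reach at least $1$. Let $P_\x$ be the orthogonal projection onto the tangent space $T_\x\Z$. At a boundary point this means the whole linear tangent space, which contains the tangent cone. We use two facts from \cite[Theorems 4.8(8) and 4.18]{Federer}. First, the nearest point map onto $\Z$ is $2$-Lipschitz on the set of points within distance $1/2$ of $\Z$. Second,
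\begin{equation}\label{equ:federer}
\nm{(I-P_\x)(\y-\x)}\le\tfrac12\nm{\y-\x}^2\qquad\text{for all }\x,\y\in\Z.
\end{equation}

\subsection{Covering Bounds for the Unit Secants of a Submanifold}

Estimates of the following kind are known, and we prove them so that no part of the work is left to a citation. Lemma~\ref{lem:local} adapts arguments for closed manifolds from \cite{NSW,BLW}. In Lemma~\ref{lem:secants}, the division into long and short secants follows \cite{Clarkson,EW,IST}, and the separate treatment of a collar of the boundary follows \cite{IST}.

\begin{Lemma}\label{lem:local}
Let $\Z$ be as above, of dimension $n\ge1$.
\begin{enumerate}
\item[(a)] $\|P_\x-P_\y\|\le2\nm{\x-\y}$ for all $\x,\y\in\Z$.
\item[(b)] If $\x\in\Z$, $0<\rho\le1/2$, and $B(\x,\rho)$ misses $\partial\Z$, then $\Z\cap B(\x,\rho)$ has volume at least $\omega_n(\rho/4)^n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
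(a) Let $\II$ be the second fundamental form at an interior point $\x$. Letting $\y\to\x$ in \eqref{equ:federer} along a curve with velocity $\bv$ gives $\nm{\II(\bv,\bv)}\le\nm{\bv}^2$, and so $\nm{\II(\bv,\w)}\le\nm{\bv}\nm{\w}$ by polarization. The derivative of $P_\x$ in the direction $\bv$ is $D+D^{\top}$, where $D:=\II(\bv,P_\x\,\cdot\,)$ sends tangent vectors to normal vectors and vanishes on normal vectors. Its norm is thus $\|D\|\le\nm{\bv}$, a bound which extends to $\partial\Z$ by continuity. If $\nm{\x-\y}\le1$, the nearest point map carries the segment $[\x,\y]$ to a path in $\Z$ of length at most $2\nm{\x-\y}$, and we integrate along this path. If $\nm{\x-\y}>1$, the claim is trivial.

(b) The map $\y\mapsto P_\x(\y-\x)$ does not increase volume, so it is enough to show that its image of $\Z\cap B(\x,\rho)$ contains each $\bv\in T_\x\Z$ with $\nm{\bv}\le\rho/4$. Choose $\y\in\Z\cap\overline{B(\x,\rho)}$ to minimize the norm of $\w:=P_\x(\y-\x)-\bv$. Comparison with $\y=\x$ gives $\nm{\w}\le\rho/4$. If $\nm{\y-\x}=\rho$, then \eqref{equ:federer} would give $\nm{\w}\ge\rho-\rho^2/2-\rho/4\ge\rho/2$. Hence $\y$ lies in the open ball and off $\partial\Z$, and differentiating $\nm{\w}^2$ along $\Z$ yields $P_\y\w=\mathbf{0}$. Now (a) gives $\nm{\w}=\nm{(P_\x-P_\y)\w}\le2\nm{\x-\y}\nm{\w}$. As $2\nm{\x-\y}<1$, this forces $\w=\mathbf{0}$.
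\end{proof}

\begin{Lemma}\label{lem:secants}
For $\M$ as in Theorem~\ref{thm:main} we have $\beta_\M\ge1$, and $\mathcal{N}(S_\M,4\delta)\le\beta_\M\,\delta^{-4d}$ for all $\delta\in(0,1]$.
\end{Lemma}

\begin{proof}
Dilations change neither $S_\M$ nor $\alpha_\M$, so assume that $\tau=1$. We first cover $\M$ at a scale $r\in(0,1]$. Among the points of $\M$ at distance at least $r/2$ from $\partial\M$, take a maximal $r$-separated set. The balls of radius $r/2$ about its points are disjoint, so by Lemma~\ref{lem:local}(b) it has at most $(V_\M/\omega_d)(8/r)^d$ points. Add a maximal $(r/2)$-separated subset of each component of $\partial\M$. If $d\ge2$, the same lemma shows that this adds at most $(V_{\partial\M}/\omega_{d-1})(16/r)^{d-1}$ points. If $d=1$, it adds $V_{\partial\M}$ points. Together these points form an $r$-cover of $\M$, and so
\[
\mathcal{N}(\M,r)\le\alpha_\M\,r^{-d}.
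\]
Taking $r=1$ shows that $\beta_\M\ge\alpha_\M\ge1$.

Let $A\subset\M$ be this cover for $r=\delta^2$. Consider a secant $\s=U(\y-\x)$, and pick $\p,\q\in A$ within $\delta^2$ of $\x,\y$, respectively. If $\nm{\y-\x}>2\delta$, then $\p\ne\q$ and
\[
\nm{\s-U(\q-\p)}\le\frac{2\nm{(\y-\x)-(\q-\p)}}{\nm{\y-\x}}\le2\delta .
\]
If $\nm{\y-\x}\le2\delta$, then \eqref{equ:federer} and Lemma~\ref{lem:local}(a) give
\[
\nm{\s-P_\p\s}\le\nm{\s-P_\x\s}+\|P_\x-P_\p\|\le\delta+2\delta^2\le3\delta .
\]
Thus $S_A$, together with a $\delta$-cover of the unit ball of $T_\p\M$ for each $\p\in A$, is a $4\delta$-cover of $S_\M$. Its size is at most $|A|^2+|A|(3/\delta)^d\le\beta_\M\,\delta^{-4d}$.
\end{proof}

\section{The Main Embedding Results and Their Proofs}\label{sec:extension}

Manifolds play no role in this section, whose goal is the following theorem.

\begin{Theorem}\label{thm:general}
Let $T\subset\R^N$ be a closed set with at least two points. Suppose that $L\ge1$ and that $\mathcal{N}(S_T,2^{-j})\le e^{Lj}$ for all integers $j\ge1$. Then for every $\epsilon\in(0,1)$ some $f:\R^N\to\R^{m+1}$ satisfies \eqref{equ:terminal} with $m\le CL/\epsilon^2$, where $C$ is an absolute constant. Moreover, there is a matrix $\Phi\in\R^{m\times N}$ such that $f(\x)=(\Phi\x,0)$ for all $\x\in T$.
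\end{Theorem}

The proof appears in Section~\ref{sec:proofgeneral}. It needs one lemma to produce $\Phi$ and one to extend it.

\subsection{Convex Hull Distortion Follows from a Single Union Bound}

\begin{Lemma}\label{lem:hull}
Let $S\subset\R^N$ be a set of unit vectors with $\mathcal{N}(S,2^{-j})\le e^{Lj}$ for all integers $j\ge1$, where $L\ge1$. If $\eta\in(0,1)$ and $m\ge32L/\eta^2$, then with probability at least $3/4$ the Gaussian matrix $\Phi$ in \eqref{equ:tail} provides $70\eta$-convex hull distortion for $S$.
\end{Lemma}

\begin{proof}
{\it Step 1: Points of $\conv(S)$ as expectations.} Fix $2^{-j}$-covers $C_j$ of $S$ with $|C_j|\le e^{Lj}$, taking $C_0=\{\mathbf{0}\}$. For $j\ge1$ let $A_j$ consist of the vectors $2^j(\p-\q)$ of norm at most $3$ with $\p\in C_j$ and $\q\in C_{j-1}$. Then $|A_j|\le e^{2Lj}$. For $\s\in S$ choose $\p_j\in C_j$ within $2^{-j}$ of $\s$. Telescoping gives
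\[
\s=\sum_{j\ge1}2^{-j}\ba_j(\s),\qquad\text{where }\ba_j(\s):=2^j(\p_j-\p_{j-1})\in A_j .
\]
Given $\x\in\conv(S)$, draw $\s\in S$ according to the weights of a convex combination representing $\x$. Independently draw $J$ with $\mathbb{P}(J=j)=2^{-j}$, and let $\ba:=\ba_J(\s)$. The random pair $(J,\ba)$ satisfies
\begin{equation}\label{equ:sample}
\ba\in A_J,\qquad\E\,\ba=\x,\qquad\E J^2=6 .
\end{equation}

{\it Step 2: The union bound.} By a {\it list} we mean any sequence $(j_1,\ba_1),\dots,(j_{2k},\ba_{2k})$ with $\ba_i\in A_{j_i}$ and $1\le k\le\eta^{-2}$. Its weight and its two averages are
\[
\ell:=\sum_{i=1}^{2k}j_i,\qquad\z:=\frac1k\sum_{i=1}^{k}\ba_i,\qquad\z':=\frac1k\sum_{i=k+1}^{2k}\ba_i .
\]
We claim that, with probability at least $3/4$, every list satisfies
\begin{equation}\label{equ:lists}
|Q(\z,\z')|\le\frac{\eta\ell}{\sqrt k}\,\nm{\z}\nm{\z'} .
\end{equation}
Indeed, $t:=\eta\ell/\sqrt k$ has $\min\{t,t^2\}\ge\eta^2\ell$, because $k\le\eta^{-2}$ and $k\le\ell$. By \eqref{equ:tail}, a given list therefore fails with probability at most $4e^{-4L\ell}$. There are $2^{\ell-1}$ sequences of positive integers with sum $\ell$, and hence at most $2^{\ell-1}e^{2L\ell}$ lists of weight $\ell$. The total failure probability is thus at most $2\sum_{\ell\ge2}(2e^{-2L})^\ell<1/4$.

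{\it Step 3: Averaging.} Fix a matrix $\Phi$ for which \eqref{equ:lists} holds for every list. Given $\x\in\conv(S)$, put
\[
\rho:=\max\{\nm{\x},\eta\}\le1,\qquad k:=\lfloor\rho^{-2}\rfloor,
\]
and form a list from $2k$ independent copies of the pair in \eqref{equ:sample}. Its averages $\z$ and $\z'$ are independent and identically distributed, with mean $\x$ and $\E\nm{\z}^2\le\rho^2+9/k$. Its weight has $\E\ell^2\le6(2k)^2\le25k^2$. Bilinearity, \eqref{equ:lists}, and the Cauchy-Schwarz inequality now give
\[
\left|\nm{\Phi\x}^2-\nm{\x}^2\right|=|\E\,Q(\z,\z')|
\le\frac{\eta}{\sqrt k}\sqrt{\E\ell^2}\;\E\nm{\z}^2
\le5\eta\left(\sqrt k\,\rho^2+\frac9{\sqrt k}\right)\le70\eta\rho,
\]
where the last step uses $\rho^{-2}/2\le k\le\rho^{-2}$. If $\rho=\nm{\x}$, divide by $\nm{\Phi\x}+\nm{\x}\ge\rho$ to finish. If $\rho=\eta$, use instead that $(\nm{\Phi\x}-\nm{\x})^2\le\left|\nm{\Phi\x}^2-\nm{\x}^2\right|\le70\eta^2$.
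\end{proof}

\subsection{Outer Extensions from a First-Order Condition}

As in \cite{MMMR,NN,IR}, we place $f(\y)$ at exactly the right distance from the image of a point of $T$ nearest to $\y$. Only the direction remains to be chosen. We read it off from a smoothed form of the dual problem in those papers, and the smoothing parameter supplies the extra coordinate.

\begin{Lemma}\label{lem:extend}
Let $T\subset\R^N$ be a closed set with at least two points, and let $\Phi\in\R^{m\times N}$ provide $\gamma$-convex hull distortion for $S_T$, where $\gamma\in(0,1)$. Then the map $\x\mapsto(\Phi\x,0)$ on $T$ has an extension $f:\R^N\to\R^{m+1}$ which satisfies \eqref{equ:terminal} with $\epsilon=20\gamma$.
\end{Lemma}

\begin{proof}
By continuity, the distortion bound holds on the compact convex set $K:=\overline{\conv(S_T)}$. For a unit vector $\bu\in\R^N$, let $\z$ minimize the smooth function $\nm{(\Phi\z,\gamma)}-\ip{\bu}{\z}$ over $K$, and set
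\[
\h=\h(\bu):=\frac{(\Phi\z,\gamma)}{\nm{(\Phi\z,\gamma)}}\in\R^{m+1}.
\]
For $\s\in S_T$, the derivative of that function at $\z$ in the direction $\s-\z$ is nonnegative. This is the first inequality in
\[
\ip{\h}{(\Phi\s,0)}-\ip{\bu}{\s}\;\ge\;\ip{\h}{(\Phi\z,0)}-\ip{\bu}{\z}\;\ge\;\nm{(\Phi\z,\gamma)}-\gamma-\nm{\z}\;\ge\;-2\gamma .
\]
The same holds for $-\s$, and so
\begin{equation}\label{equ:angles}
\left|\ip{\h(\bu)}{(\Phi\s,0)}-\ip{\bu}{\s}\right|\le2\gamma\qquad\text{for all }\s\in S_T .
\end{equation}

For each $\y\in\R^N$ choose a nearest point $\p\in T$, write $\y=\p+t\bu$ with $t\ge0$ and $\nm{\bu}=1$, and define
\[
f(\y):=(\Phi\p,0)+t\,\h(\bu).
\]
On $T$ we have $t=0$, so $f$ is an extension. Now take $\x\in T$ and write $\x=\p+\lambda\s$ with $\lambda\ge0$ and $\s\in S_T$. Then $\x-\y=\lambda\s-t\bu$ and $f(\x)-f(\y)=\lambda(\Phi\s,0)-t\h(\bu)$. Expanding both squares and using \eqref{equ:angles}, we get
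\[
\left|\nm{f(\x)-f(\y)}^2-\nm{\x-\y}^2\right|\le\lambda^2\left|\nm{\Phi\s}^2-1\right|+4\gamma\lambda t\le3\gamma\lambda^2+4\gamma\lambda t .
\]
The choice of $\p$ gives $t\le\nm{\x-\y}$, and hence $\lambda\le2\nm{\x-\y}$. The right side is thus at most $20\gamma\nm{\x-\y}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofgeneral}

Take $\eta=\epsilon/1400$ and $m=\lceil32L/\eta^2\rceil$. Lemma~\ref{lem:hull} yields a matrix providing $(\epsilon/20)$-convex hull distortion for $S_T$, and Lemma~\ref{lem:extend} extends it. \qed

\begin{remark}
For a set of $n\ge2$ points one can take $L=2\ln n$, so Theorem~\ref{thm:general} also reproves the theorem of \cite{NN}. The bound for arbitrary sets in terms of Gaussian width \cite[Theorem 3.2]{IR}, through which the earlier proofs of Theorem~\ref{thm:main} pass, is neither used nor reproven here.
\end{remark}

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:main}

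Let $L:=3(\ln\beta_\M+4d)$. Since $\beta_\M\ge1$, we have $L\ge1$, and Lemma~\ref{lem:secants} with $\delta=2^{-j-2}$ gives
\[
\mathcal{N}(S_\M,2^{-j})\le\beta_\M\,2^{4d(j+2)}\le\beta_\M\,2^{12dj}\le e^{Lj}\qquad\text{for all }j\ge1 .
\]
Theorem~\ref{thm:general} with $T=\M$ now provides the required map, in dimension at most $(C+1)L/\epsilon^2$. \qed

\end{document}
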